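# Spectral, Low-Rank and Latent Variable Representations for Reinforcement Learning: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation learning in reinforcement learning uses three kinds of factored transition model: signed spectral decompositions, valid low-rank kernels, and latent variable models. We determine the cost of converting between them at high accuracy. Every rank-$d$ kernel is within $\epsilon$, in total variation, of a latent variable model with $d^{O(d)}\epsilon^{-O(\sqrt d)}$ latent states, whereas discretizing the features needs $\epsilon^{-\Theta(d)}$. The same bound holds for kernels that only have an accurate signed approximation of rank $d$. We prove that the exponent $\sqrt d$ is optimal. For signed approximations it remains optimal when the target may be any valid low-rank kernel. In particular, a truncated singular value decomposition can predict whole trajectories almost perfectly while every valid linear model of subexponential dimension is at nearly maximal distance from the truth.

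## 1 Introduction

Reinforcement learning (RL) in large state spaces often relies on a factorization $P(s'|s,a)\approx\langle\phi(s,a),\mu(s')\rangle$ of the dynamics, which makes Bellman backups linear in $\phi$. Sample and planning costs are then controlled by the dimension of $\phi$. That dimension depends on what is required of the factors.

Three requirements are in use. Latent variable methods ask that both factors be probability distributions (Duan et al., 2019; Ren et al., 2023b). Likelihood methods for low-rank Markov decision processes (MDPs) ask only that their product be a transition kernel (Agarwal et al., 2020; Uehara et al., 2022; Huang and Cheng, 2026). The SPEDER method of Ren et al. (2023a) drops both requirements and computes a truncated singular value decomposition (SVD) by least squares. Its output can be negative, and its analysis assumes that the output is nevertheless a valid kernel.

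How much these choices differ has remained unclear. For exact factorizations, Agarwal et al. (2020) showed that rank $d$ can require $2^{\Omega(\sqrt d)}$ latent states. Learning needs only approximations, and there the general upper bound we know of comes from discretizing the feature space, at cost $\epsilon^{-\Theta(d)}$. We know of no result showing whether an accurate signed model can be made valid at a modest increase in rank.

This paper answers both questions. In summary:

- We convert any accurate rank-$d$ model, signed or valid, into a latent variable model with $d^{O(d)}\epsilon^{-O(\sqrt d)}$ states. No smoothness, density bound or conditioning is assumed (Section 3 and Theorem 1).
- We show that $\epsilon^{-\Omega(\sqrt d)}$ latent states can be necessary for an exactly low-rank MDP (Theorem 2).
- We show that making a truncated SVD valid can require rank $\epsilon^{-\Omega(\sqrt d)}$, even if the SVD has error $\epsilon^k$ for any fixed $k$. This already happens at $\epsilon=1/\mathrm{poly}(d)$ (Theorem 3).
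- We extend this separation to planning and to non-Markovian linear models of trajectories (Section 4.3).

## 2 Preliminaries

This section defines the three models and summarizes how they compare.

### 2.1 Low-Rank Markov Decision Processes

An MDP has standard Borel state and action spaces $\mathcal S,\mathcal A$, horizon $H$, rewards $r_h(s,a)\in[0,1]$ and transition kernel $P$. For $x=(s,a)$, the measure $P_x=P(\cdot|x)$ is a *row* of $P$. A *signed kernel* $L$ has finite signed measures as rows. Its *rank* is the dimension of their span. It is *valid* if every row is a probability measure. A low-rank MDP has a valid kernel of small rank.

For a measure, $\|\cdot\|$ is the total variation norm, that is, the $L_1$ norm of a density. For a kernel, $\|L\|=\sup_x\|L_x\|$. If two valid kernels are within $\epsilon$, the simulation lemma shows that their values differ by at most $H^2\epsilon$ for every policy and reward.

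For a matrix, $\|M\|_1$ is the sum of the absolute entries, $M_\pm$ are the positive and negative parts, and $\circ$ is the entrywise product. The nonnegative rank $\operatorname{rank}_+M$ is the least number of nonnegative rank-one matrices that sum to $M$. The letters $C,c$ denote positive absolute constants.

### 2.2 Spectral Framework for Comparing Representations

A *latent variable model with $r$ states* is a kernel $Q_x=\sum_{\ell\le r}\phi_\ell(x)\mu_\ell$ in which $\phi(x)$ is a probability vector and each $\mu_\ell$ is a probability measure. It is valid and has rank at most $r$. It is a *clustering* if each $\phi(x)$ has a single nonzero entry.

**Table 1.** Worst-case dimension needed for error $\epsilon\to0$, with $k\ge2$ fixed and $d$ large.

| Given | Valid low-rank | Latent variable | Clustering |
|---|---|---|---|
| Valid rank $d$, exact | $d$ | $\epsilon^{-\Theta(\sqrt d)}$ | $\epsilon^{-\Theta(d)}$ |
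| Signed rank $d$, error $\epsilon^k$ | $\epsilon^{-\Theta(\sqrt d)}$ | $\epsilon^{-\Theta(\sqrt d)}$ | $\epsilon^{-\Theta(d)}$ |

The last column is the usual covering bound, attained when the rows fill a simplex. The three square-root entries are proved here.

## 3 Latent Decomposition of a Spectral Representation

We describe the construction for a finite matrix $M$ of rank at most $d$. General kernels reduce to this case by rounding.

A *power of level $j$* is a matrix $A_{xy}=p_xq_yM_{xy}^j$ with $p,q\ge0$. Every nonzero power has a *balanced form*
$$A_{xy}=\rho\,\alpha_x\beta_y\,c_{xy}^{\,j},\qquad c_{xy}=\langle u_x,v_y\rangle. \tag{1}$$
Here $\alpha,\beta$ are probability vectors, $u_x,v_y$ are unit vectors, and the $|A|$-weighted mean of $|c_{xy}|$ is at least $1/\sqrt d$ (Lemma 6). The construction iterates the identity
$$A=A\circ(1-c/2)+A\circ c/2 .$$
By Grothendieck's inequality, the first term is a mixture of restrictions of $A$ to rectangles (product sets), with total weight 4. The second term is a power of level $j+1$.

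Each step therefore costs a constant factor and moves a share of order $1/\sqrt d$ of the mass up one level. Almost all mass reaches level $J=\lceil\sqrt d\rceil$ after $O(d+\sqrt d\log(1/\epsilon))$ steps. At that level, entries with $c_{xy}\lesssim\epsilon^{1/J}/d$ are negligible. A net of the sphere at about this scale factors the remaining entries, and it has only $d^{O(d)}\epsilon^{-\sqrt d}$ points.

**Algorithm 1: Latent decomposition**

1. **Input:** a matrix $M$ of rank at most $d$, and $\xi\in(0,1/2]$.
2. Set $J=\lceil\sqrt d\rceil$, $t=\lceil8\sqrt d\ln(1/\xi)\rceil$ and $\theta=1/t$.
3. Set $A=M$, at level 1. Repeat $t$ times, doing nothing once $A=0$ or the level is $J$:
   - Compute (1), and obtain $\tilde c$ and a random rectangle $W$ from Lemma 7.
   - With probability $1/2$, replace $A$ by $8A\circ\mathbf 1_W$.
   - Otherwise replace $A$ by $A\circ\tilde c$ and raise the level by one.
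4. If the level is $J$, let $B$ be the matrix of Lemma 8. Otherwise let $B=0$.
5. **Return** the average of $B$ over $\lceil8^t/\xi^2\rceil$ independent runs of steps 3 and 4.

**Remark (negative entries).** The identity amplifies the absolute mass of an entry with $c_{xy}<0$ by $1+|c_{xy}|$. The matrix $\tilde c$ is $c$ with some rows and columns set to zero, chosen so that $\tilde c\ge-\theta$. The total amplification is then at most $e$.

## 4 Theoretical Analysis

We state the guarantee for this construction, two lower bounds, and their consequences. Proofs are in Appendix A.

### 4.1 Non-asymptotic Approximation Bound

**Theorem 1 (Latent decomposition).** *Let $\epsilon\in(0,1/2]$ and let $P$ be a valid kernel. Suppose that some signed kernel $L$ of rank at most $d$ satisfies*
$$\|P-L\|\le\frac{\epsilon}{(Cd\ln(1/\epsilon))^{Cd}}.$$
*Then $\|P-Q\|\le\epsilon$ for a latent variable model $Q$ with at most $(Cd)^{Cd}\epsilon^{-20\sqrt d}$ states.*

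For a low-rank MDP, take $L=P$. The model $Q$ depends on neither the policy nor the reward.

### 4.2 Lower Bounds for Latent Variable and Valid Models

**Theorem 2 (Latent states).** *For every integer $n\ge1$ and $0<\epsilon\le(Cn)^{-8}$, there is a valid kernel of rank at most $\binom{n+3}2$ such that every latent variable model within $\epsilon$ of it has at least $\epsilon^{-cn}$ states.*

**Theorem 3 (Validity).** *Let $k\ge1$ and $n\ge64$ be integers, and let $0<\epsilon\le n^{-14k}$. There are an integer $d\le4kn^2$ and a reversible Markov kernel $P$, with density at most $2n$ relative to its stationary law $p$, such that:*

*(a) The rank-$d$ truncated SVD $P_d$ of $P$ on $L_2(p)$ is unique, its rows have total mass one, and $\|P-P_d\|\le\epsilon^k$.*

*(b) Let $F$ be a linear space of signed measures with $\dim F\le\epsilon^{-n/40}$. There is a set $X_F$ with $p(X_F)\le\epsilon^{n/20}$ such that $\|P_x-q\|>\epsilon$ for all $x\notin X_F$ and all nonnegative $q\in F$.*

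*In particular, every valid kernel within $\epsilon$ of $P$ has rank greater than $\epsilon^{-n/40}$.*

Theorems 1–3 give Table 1. The first row holds for $\epsilon\le d^{-\sqrt d}$ and the second for $\epsilon\le d^{-Cd}$, once $d$ is large.

**On the validity assumption in SPEDER.** The kernel $P_d$ is the population minimizer of the least-squares objective of Ren et al. (2023a) for this chain. Their normalization penalty vanishes at $P_d$. By part (b), no other penalty or post-processing can make the model valid while keeping error $\epsilon$ and rank $2^{o(\sqrt d)}$.

The theorem also separates two readings of "approximately linear MDP". The formal assumption of Jin et al. (2020) permits a signed approximation. Such an MDP need not be close to any linear MDP of polynomial dimension, even allowing a polynomial loss in the error.

### 4.3 Consequences for Prediction and Planning

Say that a law $\mathbb Q$ on $(s_0,\dots,s_H)$ has *predictive dimension* at most $r$ if, for each $h$, its conditional laws of $s_h$ given the past all lie in one $r$-dimensional space. This covers hidden Markov models with $r$ states. It also covers valid observable operator models and predictive state representations of dimension $r$.

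**Corollary 4 (Prediction).** *Let $k\ge4$, $n\ge64$ and $H\ge n^{42k}$. Let $\mathbb P$ be the stationary law of the chain of Theorem 3 with $\epsilon=H^{-1/3}$. The signed path measure generated by $p$ and $P_d$ is within $2H^{1-k/3}$ of $\mathbb P$. For every probability law $\mathbb Q$ of predictive dimension at most $H^{n/120}$, some event $E$ has $\mathbb P(E)-\mathbb Q(E)\ge1-3/H$.*

For planning, add an absorbing state $\bot$ and two actions to the chain of Theorem 3. Action *go* follows $P$, and action *stop* leads to $\bot$. The kernel $P_d$ extends to a signed model of rank $d+1$.

**Corollary 5 (Planning).** *For every horizon and reward, clipped value iteration in this signed model returns a $2H^2\epsilon^k$-optimal policy. For every valid model of rank at most $\epsilon^{-n/40}$, there are a start state and a two-step reward for which the model's optimal policies lose at least $\epsilon/4$.*

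## 5 Related Work

On the **modeling** side, Agarwal et al. (2020) separate rank from latent dimension for exact factorizations. Huang et al. (2026) construct approximate low-rank representations from random Fourier features. Zhang and Wang (2020) clip and renormalize a truncated SVD, which restores validity but does not preserve rank. Negative predictions are a long-standing difficulty for observable operator models (Jaeger, 2000). Exact separations between signed and positive tensor representations appear in De las Cuevas et al. (2013) and Glasser et al. (2019). Corollary 4 tolerates nearly maximal error and does not restrict how positivity is achieved.

On the **matrix** side, squared inner products underlie many lower bounds on nonnegative rank (Fiorini et al., 2015; Braun and Pokutta, 2016). The proof of Theorem 2 uses the cut-and-paste and direct-sum arguments for set disjointness (Razborov, 1992; Bar-Yossef et al., 2004). The added idea is to place $\log(1/\epsilon)$ instances at different scales of each coordinate without raising the rank. Such matrices are themselves nonnegative and of low rank, so they cannot give Theorem 3. Its Fourier argument is related to that of Razborov (2003).

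The square root in Theorem 1 has the same source as the $\sqrt{\text{rank}}$ bounds for the log-rank conjecture (Lovett, 2016; Rothvoss, 2014; Sudakov and Tomon, 2024; Hunter et al., 2024). We borrow from them the idea of rounding a low-norm factorization to a random rectangle. Those works find large constant or zero submatrices when the entries are discrete or separated from zero. Theorem 1 decomposes almost all the mass of a matrix with arbitrary real entries, and passing to entrywise powers is what makes this possible. The balanced form is a two-sided version of the change of density of Lewis (1978).

## 6 Conclusion

At high accuracy, converting a rank-$d$ model into a latent variable model costs $\epsilon^{-\Theta(\sqrt d)}$ dimensions. In the worst case, merely making a signed model valid costs as much. These results concern representation size. They give neither an efficient learner nor a sample lower bound for likelihood methods over unrestricted model classes. We have not determined the constant in the exponent. We also do not know whether the factor $d^{O(d)}$ in Theorem 1 can be removed, which matters when $\epsilon=1/\mathrm{poly}(d)$.

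## A Proof Details

The standard facts (F1)–(F4) are stated in Appendix B.

### A.1 Non-asymptotic Approximation Bound

**Proof Sketch.**

- Lemmas 6 and 7 justify one step of Algorithm 1, and Lemma 8 factors a power of level $J$.
- Proposition 9 analyzes the algorithm by a potential argument.
- Rounding and repeated halving of the rows then give Theorem 1.

Fix a finite matrix $M$ of rank at most $d$. For a power $A$, put
$$g(A)=\sum_{M_{xy}>0}A_{xy},\qquad b(A)=\sum_{M_{xy}<0}|A_{xy}|,$$
so that $\|A\|_1=g(A)+b(A)$.

**Lemma 6 (Balanced form).** *Let $A\ne0$ be a power of level $j\ge1$, with its zero rows and columns deleted. Then $A$ has the form (1) with unit vectors in $\mathbb R^d$, where $c$ is obtained from $M$ by positive row and column scalings. Moreover,*
$$\sum|A_{xy}||c_{xy}|\ge\|A\|_1/\sqrt d,\qquad \rho\le d^j\|A\|_1 .$$

*Proof.* Take a full-rank factorization $p_x^{1/j}M_{xy}q_y^{1/j}=\langle U_x,V_y\rangle$. Minimize $\sum_x\|GU_x\|_2^j+\sum_y\|G^{-\top}V_y\|_2^j$ over invertible $G$. Both families span, so $G$ and $G^{-1}$ are bounded on sublevel sets, and a minimizer exists. Absorb it into the factorization, and let $u_x,v_y$ be the normalized vectors.

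Differentiating along $G=e^{sS}$ for symmetric $S$ gives
$$\sum_x\|U_x\|_2^j\,u_xu_x^\top=\sum_y\|V_y\|_2^j\,v_yv_y^\top .$$
Write this matrix as $\sqrt\rho\,\Sigma$ with $\operatorname{tr}\Sigma=1$. Then (1) holds with $\alpha_x=\|U_x\|_2^j/\sqrt\rho$ and $\beta_y=\|V_y\|_2^j/\sqrt\rho$.

Let $m_i=\sum\alpha_x\beta_y|c_{xy}|^i$. We have $m_2=\operatorname{tr}\Sigma^2\ge1/d$. By Cauchy–Schwarz, $m_{i+1}/m_i$ is nondecreasing and $m_2/m_1\ge\sqrt{m_2}$. Hence $m_{j+1}\ge m_j/\sqrt d$, which is the first inequality. Since $m_1\ge m_2\ge1/d$, we also get $m_j\ge d^{-j}$, which is the second. ∎

**Lemma 7 (One step).** *Let $A\ne0$ be a power of level $j\le d$, let $\theta\in(0,1]$, and put $K=(17d/\theta)^{3d}$. There is a matrix $\tilde c$, equal to $c$ on a rectangle and zero elsewhere, such that*
$$\tilde c\ge-\theta,\qquad \sum_{M_{xy}>0}A_{xy}\tilde c_{xy}\ge\frac{g(A)}{2\sqrt d}-K\,b(A).$$
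*There is also a random rectangle $W$ with $4\Pr[(x,y)\in W]=1-\tilde c_{xy}/2$.*

*Proof.* By (F2), partition the unit sphere into at most $N=(17/\theta)^d$ cells of diameter at most $\theta/4$. Define $\tau\ge0$ by $\rho\tau^2(\theta/2)^j=b(A)$. Call a row *heavy* if the cell of $u_x$ has $\alpha$-mass greater than $\tau$, and define heavy columns in the same way. Let $\tilde c=c$ on heavy pairs and $\tilde c=0$ elsewhere.

Suppose a heavy pair had $c_{xy}<-\theta$. Then all pairs in its two cells would have $c<-\theta/2$. This would give $b(A)>\rho\tau^2(\theta/2)^j$, a contradiction. So $\tilde c\ge-\theta$.

The pairs that are not heavy contribute at most $2N\tau\rho$ to $\sum|A||c|$. By Lemma 6 and the AM–GM inequality,
$$2N\tau\rho\le2N\sqrt{(2d/\theta)^j\|A\|_1\,b(A)}\le\frac{\|A\|_1}{2\sqrt d}+2\sqrt d\,N^2(2d/\theta)^d\,b(A).$$
The pairs with $M_{xy}<0$ contribute at most $b(A)$. Subtract both amounts from the bound of Lemma 6, and note that $1+2\sqrt dN^2(2d/\theta)^d\le K$.

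Finally, replace the vectors of all rows and columns that are not heavy by zero. Take the signs from (F3), and let $W=\{\sigma_x=1\}\times\{\sigma'_y=-1\}$. ∎

**Lemma 8 (Last level).** *Let $A$ be a power of level $J=\lceil\sqrt d\rceil$ and let $\xi\in(0,1)$. By setting entries to zero, including all those with $M_{xy}<0$, one obtains a matrix $B\ge0$ with*
$$\operatorname{rank}_+B\le(12d^3)^d\,\xi^{-\sqrt d},\qquad\|A-B\|_1\le b(A)+\xi\|A\|_1 .$$

*Proof.* Assume $A\neq0$ and put $\eta=\xi^{1/J}/(2d)$. Assign each $u_x$ to a point $w$ of an $(\eta/\sqrt d)$-net of the sphere. The net has size at most $(3\sqrt d/\eta)^d\le(6d^{3/2})^d\xi^{-\sqrt d}$. In the rows assigned to $w$, keep exactly the columns with $\langle w,v_y\rangle\ge\eta$.

Each such $u_x$ is a convex combination of the $2d$ points $w\pm\eta e_i$. These points have nonnegative inner product with every kept $v_y$. So this block of $c$ has nonnegative rank at most $2d$. Its entrywise $J$-th power has nonnegative rank at most $(2d)^J\le(2d)^d$. Summing over $w$ gives the rank bound.

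A discarded entry has $c_{xy}<2\eta$. The discarded entries with $M_{xy}>0$ therefore have total mass at most $\rho(2\eta)^J\le\xi\|A\|_1$. ∎

**Proposition 9.** *With the parameters of Algorithm 1, put $\Lambda=25\cdot2^J\sqrt d\,(17dt)^{3d}$. There is a matrix $\bar B\ge0$ with*
$$\operatorname{rank}_+\bar B\le16(12d^3)^d\xi^{-19.7\sqrt d},\qquad\|M-\bar B\|_1\le3\cdot2^J\xi\|M\|_1+\Lambda\|M_-\|_1 .$$

*Proof.* Let $A_0=M,A_1,\dots,A_t$ be the iterates of one run. Each is a power of its stated level. By Lemma 7, a nontrivial step satisfies
$$\mathbb E[A_{i+1}\mid A_i]=A_i\circ(1-\tilde c/2)+A_i\circ\tilde c/2=A_i .$$
Thus $\mathbb EA_t=M$. Also $|A_t|\le8^t|M|$ entrywise.

A step multiplies the expected absolute value of an entry by $1-\tilde c/2+|\tilde c|/2\le1+\theta$. Therefore, for $i\le t$,
$$\mathbb E\,b(A_i)\le e\|M_-\|_1,\qquad\mathbb E\|A_i\|_1\le e\|M\|_1 .$$

Let $\Gamma_i=2^{J-j}g(A_i)$ if $A_i$ has level $j<J$, and let $\Gamma_i=0$ otherwise. In expectation, a step moves the mass $\Delta=\frac12\sum_{M_{xy}>0}(A_i)_{xy}\tilde c_{xy}$ up one level, which at least halves its weight. Hence, conditionally on the past,
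$$\mathbb E\,\Gamma_{i+1}\le2^{J-j}\big(g(A_i)-\Delta/2\big)\le\Big(1-\frac1{8\sqrt d}\Big)\Gamma_i+2^JK\,b(A_i).$$
Iterating gives $\mathbb E\Gamma_t\le2^J\big(\xi\|M\|_1+8e\sqrt d\,K\|M_-\|_1\big)$.

Whether or not level $J$ was reached, $\|A_t-B\|_1\le\Gamma_t+b(A_t)+\xi\|A_t\|_1$. It follows that
$$\|M-\mathbb EB\|_1\le(2^J+3)\xi\|M\|_1+\Lambda\|M_-\|_1 .$$

We have $0\le B\le8^tM_+$ and $\mathbb EB\le M_+$, so $\operatorname{Var}B_{xy}\le8^tM_{xy}^2$. The average $\bar B$ of $\lceil8^t/\xi^2\rceil$ copies therefore has $\mathbb E\|\bar B-\mathbb EB\|_1\le\xi\|M\|_1$. Some outcome satisfies the stated error bound. The rank bound follows from Lemma 8 and $8^t\le8\xi^{-16.7\sqrt d}$. ∎

*Proof of Theorem 1.* Put $\xi=\epsilon/(100\cdot2^J)$ and $\zeta=\epsilon/(100\Lambda)$. Since $100\Lambda\le(Cd\ln(1/\epsilon))^{Cd}$, the hypothesis gives $\|P-L\|\le\zeta$.

*Reduction to a finite matrix.* By (F1), write $L_x=\sum_{i\le d}\phi_i(x)\mu_i$ with $\|\mu_i\|\le1$ and $|\phi_i|\le2$. Let $\lambda=\sum_i|\mu_i|$, which has mass at most $d$. Round each $\phi_i$ and each density $d\mu_i/d\lambda$ toward zero to a multiple of $\zeta/(3d^2)$.

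The resulting kernel $\tilde L$ has rank at most $d$ and is within $2\zeta$ of $P$. It has at most $(15d^2/\zeta)^d$ distinct rows. Its densities are constant on the cells of a finite partition of $\mathcal S$. Let $M$ record the mass that each distinct row gives to each cell of positive $\lambda$-measure. Spreading mass within cells in proportion to $\lambda$ is a positive isometry that sends $M_x$ to $\tilde L_x$. Every row satisfies $\|M_x\|_1\le2$ and $\|(M_x)_-\|_1\le2\zeta$.

*From the average row to every row.* Apply Proposition 9 to any set of rows. The average row error is at most $6\cdot2^J\xi+2\Lambda\zeta=0.08\epsilon$. So at least half of the rows have error at most $0.16\epsilon$. Keep the approximation on these rows and repeat on the others.

After $O(d\log(d/\zeta))$ rounds we have a nonnegative kernel within $\epsilon/4$ of $P$. Normalizing its rows at most doubles the error and gives a latent variable model. The number of rounds times the rank bound of Proposition 9 is at most $(Cd)^{Cd}\epsilon^{-20\sqrt d}$. ∎

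### A.2 Lower Bound for Latent Variable Models

**Proof Sketch.**

- The kernel is proportional to $T^2$, where $T$ has rank $n+2$ but contains order $n\log(1/\epsilon)$ products of two bits.
- A small latent variable reveals little about the two bits in one of these products.
- Switching both bits from 0 to 1 then transfers mass from $T\approx-1$ to $T\approx0$, where $T^2$ has almost none.

*Proof of Theorem 2.* Put $\eta=10^{-4}$ and $R=3/\eta$. For an integer $B\ge1$, let $N=nB$ and $U=2nR^B$. The state space is $\{0,1\}^N\times[-U,U]$, equipped with the uniform probability on the bits times Lebesgue measure. Index the bits by pairs $(i,l)\in[n]\times[B]$ in lexicographic order. For $s=(x,u)$ and $s'=(y,v)$, define
$$T(s,s')=\sum_{i=1}^n\Big(\sum_{l=1}^Bx_{il}R^{-l}\Big)\Big(\sum_{l=1}^By_{il}R^{l}\Big)+u+v .$$
The sum over $i$ lies in $[0,U/2]$, so $|T|\le3U$. Let $P_s$ have density proportional to $T(s,\cdot)^2$. Since $T$ has rank at most $n+2$, the rank of $P$ is at most $\binom{n+3}2$.

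Suppose a latent variable model with $r$ states is within $\epsilon$ of $P$. Take absolutely continuous parts and multiply by the row normalizers, which are at most $18U^3$. This gives $V=\sum_{\ell\le r}f_\ell(s)g_\ell(s')$, with $f_\ell,g_\ell\ge0$, such that
$$\iint|V-T^2|\le36\epsilon U^4\le\eta^3. \tag{2}$$
Here $B$ is chosen as the largest integer for which the last inequality holds. For $\epsilon\le(Cn)^{-8}$, we have $B\ge c\log(1/\epsilon)$. It suffices to show that $3+\log_2r>N/2600$. Assume otherwise.

*Step 1: a coordinate about which the latent state says little.* Let $E=\{|T+1|\le4\eta\}$ and $w=\int_{|t+1|\le4\eta}t^2dt$, so that $w\in[8\eta,10\eta]$. For fixed $(x,y,v)$, the integral of $T^2\mathbf 1_E$ over $u$ is at most $w$, with equality when $v\in[-U,0]$. Hence $Uw\le\iint_ET^2\le2Uw$.

Let $\mathbb P$ be the law proportional to $T^2\mathbf 1_E$. Under $\mathbb P$, the density of $(x,s')$ is at most twice the uniform density. Writing $\mathsf H$ for entropy in bits, we get $\mathsf H_{\mathbb P}(x|s')\ge N-1$.

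Let $\mathbb Q$ be the law of $(\ell,s,s')$ proportional to $f_\ell g_\ell\mathbf 1_E$. By (2), its $(s,s')$-marginal and $\mathbb P$ share a common component of weight $1-\delta$, with $\delta\le1/U\le1/N$. The conditional entropy of a two-component mixture lies between the weighted average of the components' conditional entropies and that average plus one. So $\mathsf H_{\mathbb Q}(x|s')\ge N-3$, and
$$\mathsf H_{\mathbb Q}(x\mid s',\ell)\ge N-3-\log_2r .$$
The same bound holds for $\mathsf H_{\mathbb Q}(y|s,\ell)$. By the chain rule, some index $j$ satisfies
$$2-\mathsf H_{\mathbb Q}(x_j\mid x_{<j},s',\ell)-\mathsf H_{\mathbb Q}(y_j\mid y_{>j},s,\ell)\le1/1300 .$$

Call $(\ell,s,s')$ *typical* if both of these conditional laws give each bit value probability at least $1/3$. A bit that violates this has entropy below $1-1/13$. So the atypical triples have $\mathbb Q$-probability at most $1/100$.

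Let $E_0=\{x_j=y_j=0,\ |T+1|\le\eta\}$. As above, $\iint_{E_0}T^2\ge\eta U/2$, while $\iint_ET^2\le20\eta U$. By (2), the typical triples in $E_0$ have $f_\ell g_\ell$-mass at least $\eta U/4$.

*Step 2: isolating that coordinate.* Fix $z=(x_{<j},y_{>j})$ and write $j=(i_0,l_0)$. A term $x_{il}y_{il'}R^{l'-l}$ of $T$ depends on both $s$ and $s'$ only if $i=i_0$ and $l\ge l_0\ge l'$. Apart from $x_jy_j$, these terms sum to at most $(1-1/R)^{-2}-1\le\eta$. Thus
$$T=x_jy_j+\varphi_z(s)+\psi_z(s')+e(s,s'),\qquad0\le e\le\eta. \tag{3}$$

Fix $\ell$ as well. For $a\in\{0,1\}$ and an interval $I$, let $F_a(I)$ be the integral of $f_\ell$ over the states that agree with $z$ and have $x_j=a$ and $\varphi_z\in I$. Define $G_a(I')$ in the same way from $g_\ell$, $y_j$ and $\psi_z$. Partition the line into intervals of length $\eta$, and let $I^+$ be the $6\eta$-neighborhood of $I$.

Suppose a typical triple in $E_0$ has $\varphi_z(s)\in I$ and $\psi_z(s')\in I'$. Keep $s'$ fixed, and vary $s$ among the states that agree with $z$. Since $y_j=0$, equation (3) has two consequences:

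- Every such state with $x_j=0$ and $\varphi_z\in I$ forms a pair in $E$ with $s'$.
- Every such state with $x_j=1$ that forms a pair in $E$ with $s'$ has $\varphi_z\in I^+$.

Typicality therefore gives $F_1(I^+)\ge F_0(I)/2$. In the same way, $G_1(I'^+)\ge G_0(I')/2$.

*Step 3: summation.* Sum over all $(\ell,z,I,I')$ that contain a typical triple of $E_0$:
$$\eta U/4\le\sum F_0(I)G_0(I')\le4\sum F_1(I^+)G_1(I'^+).$$
At the typical triple, $|\varphi_z+\psi_z+1|\le2\eta$. By (3), the pairs counted on the right therefore satisfy $|T|\le17\eta$. For each $\ell$, such a pair is counted at most $14^2$ times. By (2),
$$\eta U/4\le784\Big(2U\cdot\tfrac23(17\eta)^3+\eta^3\Big)<6\cdot10^6\,\eta^3U .$$
This is false for $\eta=10^{-4}$. ∎

### A.3 Lower Bound for Valid Models

**Proof Sketch.**

- We subtract a small constant from a sum of squares, so that it is negative only on a very thin set.
- Averaged over level sets, a low-rank approximation error has a rapidly decaying Fourier transform.
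- Such an error cannot cancel the negative values unless it is also large in $L_1$.

Let $\mathcal S=(S^{n-1})^m$ with uniform law $p$, where $n\ge6$. For $\kappa\in(0,1/2]$, put
$$T(x,y)=\big(\langle x_i,y_i\rangle\big)_{i\le m},\qquad L(x,y)=\frac{\frac nm\|T(x,y)\|_2^2-\kappa}{1-\kappa}.$$
We identify kernels with their densities relative to $p$. Then $|L|\le2n$, and each row integrates to one. The rows lie in the space $\mathcal E$ spanned by the constants and the degree-two harmonics of each factor. Its dimension $d$ is at most $mn^2$.

**Lemma 10.** *Let $F$ be a space of signed measures of dimension at most $r$. Let $X$ be the open set of $x$ such that $\|L_x-q\|<\varepsilon$ for some nonnegative $q\in F$. Then*
$$p(X)\le\frac{n(r+d)^2}{\varepsilon}\left(\frac{2(4n)^{m/2}\varepsilon}{\kappa}\right)^{n/2-1}.$$

*Proof.* Taking absolutely continuous parts is linear and can only enlarge $X$, so assume $F\subset L_1(p)$. Let $\beta=p(X)>0$ and $R=r+d$. For $x\in X$, choose a witness $q_x$ measurably from a countable dense set of nonnegative elements of $F$.

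*Truncation.* Apply (F1) to $F+\mathcal E$. This gives a function $\bar b\ge0$ with $\int\bar b\,dp\le R$ and $|q_x-L_x|\le\varepsilon\bar b$ for all $x\in X$. The set $G=\{\bar b\le2nR/\varepsilon\}$ has $p(G^c)\le\varepsilon/(2n)$. Define
$$D(x,y)=\mathbf 1_X(x)\big(q_x(y)\mathbf 1_G(y)-L(x,y)\big).$$
Then $D$ has rank at most $R$, $|D|\le2nR$, and $\iint|D|\le2\varepsilon\beta$. So its nuclear norm on $L_2(p)$ satisfies
$$\|D\|_*\le\sqrt R\,\|D\|_{L_2}\le2R\sqrt{n\varepsilon\beta}.$$

*Fourier bound.* Let $\nu$ be the image of the signed measure $D\,d(p\otimes p)$ under $T$. Duality of the nuclear and operator norms, together with (F4), gives
$$|\hat\nu(\omega)|\le\|D\|_*\prod_{i\le m}\min\{1,(n/|\omega_i|)^{n/2-1}\}.$$
Also $|\hat\nu|\le2\varepsilon\beta$. Take the geometric mean of these two bounds, with weight $\vartheta=4/(n-2)$ on the first. Since $\int_{\mathbb R}\min\{1,n^2/\omega^2\}\,d\omega=4n$, Fourier inversion shows that $\nu$ has a continuous density $h$ with
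$$h(0)\le(2n/\pi)^m(2\varepsilon\beta)^{1-\vartheta}\big(2R\sqrt{n\varepsilon\beta}\big)^{\vartheta}.$$

*Positivity.* Since $q_x\ge0$, we have $D\ge-\mathbf 1_XL$. Under $p\otimes p$, the vector $T$ is independent of $x$. It has a continuous density, equal to $c_n^m$ at the origin, with $c_n$ as in (F4). As $L$ is a continuous function of $T$, we get $h(0)\ge\beta\kappa c_n^m$.

Finally, $2n/(\pi c_n)\le2\sqrt n$ for $n\ge6$. Comparing the two bounds on $h(0)$ gives
$$\kappa\le2\varepsilon(4n)^{m/2}\Big(\frac{nR^2}{\varepsilon\beta}\Big)^{\vartheta/2},$$
which rearranges to the claim. ∎

*Proof of Theorem 3.* Take $m=4k$ and $\kappa=\sqrt\epsilon/e$. The negative mass $z=\int L_-(x,y)\,p(dy)$ does not depend on $x$. The density of $T$ is at most $(n/2\pi)^{m/2}$, and the unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Therefore
$$z\le2\kappa(e\kappa)^{m/2}\le\epsilon^{k+1/2}.$$
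Define $P=L_+/(1+z)=(L+L_-)/(1+z)$. This is a symmetric Markov density bounded by $2n$, and $\|P-L\|\le2z$.

(a) Both $L$ and $L_-$ are functions of $T$. By (F4), products of spherical harmonics diagonalize both. The operator $L$ vanishes on $\mathcal E^\perp$. On $\mathcal E$, its eigenvalues are $1$ and $2/(m(n+2)(1-\kappa))$. The operator norm of $L_-$ is at most $z<1/(m(n+2))$.

Hence $\mathcal E$ is the unique top singular subspace of $P$ of dimension $d$. With $\Pi$ the orthogonal projection onto $\mathcal E$,
$$P-P_d=(I-\Pi)L_-/(1+z).$$
By rotation invariance, the kernel of $\Pi$ equals $d$ on the diagonal. So $\|\Pi f\|_{L_2}\le\sqrt d\,\|f\|_{L_1}$. This gives $\|P-P_d\|\le(1+\sqrt d)z\le\epsilon^k$, because $4d\le1/\epsilon$. The rows of $P_d$ have mass one because $\mathcal E$ contains the constants.

(b) If $\|P_x-q\|\le\epsilon$, then $\|L_x-q\|<2\epsilon$. Let $X_F$ be the set of Lemma 10 with $\varepsilon=2\epsilon$. The assumptions $n\ge64$ and $\epsilon\le n^{-14k}$ give
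$$4e(4n)^{2k}\sqrt\epsilon\le\epsilon^{1/4},\qquad r+d\le2\epsilon^{-n/40},\qquad2n\le\epsilon^{-1/4}.$$
Lemma 10 then yields $p(X_F)\le\epsilon^{n/8-n/20-3/2}\le\epsilon^{n/20}$. ∎

### A.4 Prediction and Planning

*Proof of Corollary 4.* By telescoping, the signed path measure has error at most $(1+\epsilon^k)^H-1\le2H\epsilon^k$.

Let $Q_h$ be the conditional law of $s_h$ under $\mathbb Q$, and let $F_h$ be the space that contains it. Choose a set $A_h$, depending measurably on the past, that maximizes $Q_h(A_h)-P(A_h|s_{h-1})$. By Theorem 3(b), this difference is at least $\epsilon/2$ when $s_{h-1}\notin X_{F_h}$. It is always nonnegative. Put
$$Z=\sum_{h\le H}\big(\mathbf 1\{s_h\in A_h\}-P(A_h|s_{h-1})\big).$$
Let $E$ be the event that $Z\le H\epsilon/8$ and that fewer than $H/2$ steps have $s_{h-1}\in X_{F_h}$.

Under $\mathbb P$, each $s_{h-1}$ has law $p$, and $Z$ is a sum of martingale differences. The Markov and Azuma–Hoeffding inequalities give
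$$\mathbb P(E)\ge1-2\epsilon^{n/20}-e^{-H\epsilon^2/32}.$$
Under $\mathbb Q$, the conditional means of the terms of $Z$ sum to at least $H\epsilon/4$ on $E$. So $\mathbb Q(E)\le e^{-H\epsilon^2/32}$. Substituting $\epsilon=H^{-1/3}$ completes the proof. ∎

*Proof of Corollary 5.* A signed backup of a $[0,H]$-valued function has error at most $H\epsilon^k$. Clipping to $[0,H]$ does not increase the distance to any true value function. By backward induction, the computed value is within $H^2\epsilon^k$ of both the optimal value and the value of the greedy policy. This proves the first claim.

Now let $Q$ be a valid model of rank at most $\epsilon^{-n/40}$. Apply Theorem 3(b) to the restrictions of its rows to $\mathcal S$. This gives a state $x$ at which $\|Q_{\rm go}-P_x\|>\epsilon$. Put
$$\Delta=(Q_{\rm go}-Q_{\rm stop})-(P_x-\delta_\bot).$$
This measure has total mass zero, so
$$\|\Delta\|\ge2\Delta(\{\bot\})\ge2(1-Q_{\rm stop}(\{\bot\}))=\|Q_{\rm stop}-\delta_\bot\|.$$
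The triangle inequality gives $\epsilon<2\|\Delta\|$. So some set $A$ has $\Delta(A)>\epsilon/4$.

Let the second reward be $\mathbf 1_A$. Choose first rewards with
$$r_1(x,\text{stop})-r_1(x,\text{go})=P_x(A)-\delta_\bot(A)+\epsilon/4 .$$
This number lies between $-1$ and $Q_{\rm go}(A)-Q_{\rm stop}(A)\le1$, so such rewards exist in $[0,1]$. The model strictly prefers *go*, while *stop* is better by $\epsilon/4$ in the true MDP. ∎

## B Technical Lemmas

We use the following standard facts.

**(F1) Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors in which each coordinate of a vector $f$ is at most $\|f\|$ in absolute value.

**(F2) Nets.** The unit sphere of $\mathbb R^d$ has a $\delta$-net of size at most $(1+2/\delta)^d$.

**(F3) Grothendieck's inequality.** For finitely many vectors $u_x,v_y$ of norm at most one, there are random signs $\sigma_x,\sigma'_y$ of mean zero with $\mathbb E\sigma_x\sigma'_y=\frac12\langle u_x,v_y\rangle$. This is the dual form of the bound $K_G<2$ on the real Grothendieck constant (Krivine, 1979). Multiplying all signs by one independent fair sign makes the means zero.

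**(F4) Harmonic analysis on the sphere.** For independent uniform $x,y\in S^{n-1}$ with $n\ge3$, the inner product has density $c_n(1-t^2)^{(n-3)/2}$, where
$$\sqrt{(n-2)/2\pi}\le c_n\le\sqrt{n/2\pi}.$$
By the Funk–Hecke formula, a kernel that depends only on $\langle x,y\rangle$ acts as a scalar on the harmonics of each degree $l$. For the kernel $e^{i\omega\langle x,y\rangle}$, this scalar has modulus
$$\Gamma(n/2)\,(2/|\omega|)^{n/2-1}\,\big|J_{l+n/2-1}(|\omega|)\big|.$$
The Bessel function here is bounded by one, and $\Gamma(n/2)\le(n/2)^{n/2-1}$. So this kernel has operator norm at most $\min\{1,(n/|\omega|)^{n/2-1}\}$.
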